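\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ii}[2]{[\![#1,#2]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbf E}
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\newcommand{\alg}{\textsf{GrowingAlarmHedge}}

\title{Tracking a growing number of experts without paying for the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice under an $\eta$-exp-concave loss, when experts may enter at any round and the learner competes with sequences that shift $k$ times within a small pool. The bound of Mourtada and Maillard charges $\frac2\eta\log T$ to locate each shift among $T$ rounds, and exhaustive aggregation of the comparison class still charges $\frac1\eta\log\frac Tk$. We show that this price can be made to depend on the data. Call a streak of height $h$ an interval on which a member of the pool beats the comparison sequence by $h/\eta$, and let $N(h)$ be the average number of disjoint streaks per member. For bounded losses, our algorithm locates each shift at the price $\frac1\eta\inf_h\{h+\log(1+N(h)/k)\}$, up to lower-order terms. This yields a small-loss bound in which $T$ does not appear. For the square loss with sub-Gaussian noise of unknown level $\sigma$, it yields the price $2\sigma^2\log T$. Both the general bound and the constant $2\sigma^2$ are optimal to first order. The algorithm is anytime, needs no information on the arrivals or the comparison sequence, and takes $O(\log t)$ time per present expert at round $t$. It rests on two devices. The ``ticking trick'' turns the fluctuations of the regret into weight, and the ``ruler trick'' wakes experts up without knowing the best height $h$.
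\end{abstract}

\section{Introduction}

In prediction with expert advice \citep{vovk,PLG}, a learner repeatedly combines the forecasts of several experts and is judged by its regret, the excess of its cumulative loss over that of a benchmark. When such a system runs for a long time, new experts are added and the best one changes, often returning to a few that were useful before. \citet{mm17} gave efficient algorithms for this situation. Their most demanding benchmark is a sequence of experts that shifts $k$ times within a pool of $n$ experts, taken from a set that grows in an unknown way.

Regret bounds for this problem pay for learning \emph{which} experts to follow and \emph{when} to shift. The second cost is of order $\log T$ per shift, and dominates in long games. It comes from treating all $T$ rounds as equally plausible dates for a shift. On many data sets this is wasteful: during a stable period, the idle members of the pool seldom look better than the expert in use, and only by a small margin. The learner should then have to tell the true shifts from these few false signals, and not from all other rounds.

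In this paper we prove a bound of this kind, with optimal leading constants. Two difficulties arise. The false signals are defined through a pool and a comparison sequence that the learner does not know. Moreover, the margin above which a signal deserves attention depends on the data. Our algorithm overcomes both with a logarithmic number of weights per expert.

\paragraph{Related work.}
Tracking was introduced by \citet{hw98}, and efficient tracking of a small pool by \citet{mpp}. \citet{kool} derived a sharper algorithm from the specialist framework \citep{fss,cv}, which \citet{mm17} extended to growing sets. The best published worst-case bound that we know of for an efficient algorithm on a fixed set is due to \citet{rh21}. For small pools, all of these bounds contain a term of at least about $\frac2\eta k\log\frac Tk$, twice what counting the comparison sequences gives. For a continuum of experts, \citet{assos} give evidence that efficient algorithms cannot approach the counting bound.

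Closest to our aim are two earlier ways of avoiding the horizon. For bounded losses, Variable Share \citep{hw98} replaces $T$ by the loss of the comparison sequence, but pays for the choice among all experts at every shift; see \citet{mpp} and \citet{gaill} for related variants of weight sharing. \citet{kdr} combine two experts with a regret governed by the fluctuations of their cumulative loss difference. Under persistent noise, the loss and the number of fluctuations both grow linearly in $T$, whereas high streaks remain rare; this is why we optimize over the height. Data-dependent bounds with long-term memory are also known for linear losses \citep{zheng,chen}; they hold up to constant factors and retain factors $\log T$. \citet{gafni} study the square-loss regret of estimating a piecewise constant mean, without experts and with a known noise level.

Several of our ingredients are classical. We use the sleeping experts of \citet{kool} and the unnormalized priors of \citet{mm17}. Our main alarm is the CUSUM test of \citet{page}, with a schedule of thresholds inspired by the restart strategy of \citet{luby}. That rebalancing profits from oscillations is well known in portfolio theory \citep{fernholz,cover}. We measure oscillations by the upward truncated variation \citep{loch}.

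\paragraph{Outline.}
Section~\ref{sec:overview} describes the setting and states the results for a uniform prior. Section~\ref{sec:prelim} recalls how specialists are aggregated. Section~\ref{sec:tick} proves a generic bound, valid for any rule that wakes experts up, and Section~\ref{sec:ruler} supplies three such rules. Section~\ref{sec:combine} combines them into an algorithm for growing sets and proves the main theorem. Technical proofs and lower bounds are in the appendices.

\section{Overview of the results}
\label{sec:overview}

At round $t\geq1$, the experts $1,\dots,M_t$ are present, where $1\leq M_1\leq M_2\leq\cdots$ are not known in advance. Expert $i$ enters at round $\tau_i=\min\{t: i\leq M_t\}$. Each present expert issues a forecast $x_{i,t}$ in a convex set $\X$, the learner chooses $x_t\in\X$, and the outcome $y_t\in\Y$ is revealed. The losses are $\ell_t=\ell(x_t,y_t)$ and $\ell_{i,t}=\ell(x_{i,t},y_t)$; those incurred by the experts are assumed finite.

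\paragraph{Notations.}
An interval $\ii st$ is a set of consecutive rounds. For a real sequence $u$ and a set of rounds $J$, we write $u(J)=\sum_{t\in J}u_t$. Also $x^+=\max(x,0)$, and $\log$ is the natural logarithm. Unless stated otherwise, $O(\cdot)$ hides only numerical constants.

\paragraph{Loss function.}
We keep the hypothesis of \citet{mm17}.

\begin{assumption}\label{ass}
For some known $\eta>0$, the map $x\mapsto e^{-\eta\ell(x,y)}$ is concave for every $y\in\Y$.
\end{assumption}

\noindent
It holds with $\eta=1$ for the logarithmic loss, and with $\eta=\frac12$ for the square loss on $[0,1]$.

\paragraph{Sequences of experts.}
A sequence $i^T=(i_1,\dots,i_T)$ is \emph{admissible} if $i_t\leq M_t$ for all $t$. The regret against it is $L_T-L_T(i^T)$, where $L_T=\sum_t\ell_t$ and $L_T(i^T)=\sum_t\ell_{i_t,t}$. Its $k$ shifts cut $\ii1T$ into $K=k+1$ \emph{segments}, and its values form a \emph{pool} $E$ of size $n\leq K$. A segment is \emph{fresh} if it begins at the entry time of its expert. We denote by $k_1\leq k$ the number of other segments, that is, of shifts to incumbent experts.

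With a uniform prior, the algorithms GrowingMarkovHedge and GrowingSleepingMarkovHedge of \citet{mm17} bound $\eta(L_T-L_T(i^T))$, respectively, by
\begin{equation}\label{eq:old}
K\log M_T+(k_1+1)\log T
\qquad\text{and}\qquad
n\log\frac{M_T}n+2k\log T+O(K\log\log T).
\end{equation}

\paragraph{Streaks.}
The \emph{advantage} of $e\in E$ at round $t\in\ii{\tau_e}T$ is $d_{e,t}=\eta(\ell_{i_t,t}-\ell_{e,t})$. A \emph{streak of height $h$} of $e$ is a nonempty interval $J\subset\ii{\tau_e}T$ with $d_e(J)\geq h$. Let $N_e(h)$ be the largest number of disjoint such streaks, let $G_e=\sum_{t=\tau_e}^Td_{e,t}^+$, and put
\[
N(h)=\frac1n\sum_{e\in E}N_e(h),\qquad G=\frac1n\sum_{e\in E}G_e .
\]
These quantities involve neither the learner nor the experts outside the pool. Let $B\geq0$ be any number such that $\eta(\ell_{j,t}-\ell_{i_t,t})\leq B$ for all $t\leq T$ and $j\leq M_t$. The learner does not know $B$. Our price for locating a shift is
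\begin{equation}\label{eq:H}
H=\min\Big\{\log\frac TK,\ \ B+\inf_{h\geq0}\Big[h+\log\Big(1+\frac{N(h)}K\Big)\Big]\Big\}.
\end{equation}
We also use the cruder price
\begin{equation}\label{eq:H0}
H_0=\min\Big\{\log\frac TK,\ \ B+\log\Big(1+\frac GK\Big)\Big\}.
\end{equation}
Since $N(1)\leq G$, we have $H\leq H_0+1$. With a uniform prior, algorithm \alg\ guarantees, for every $T$ and every admissible sequence,
\begin{equation}\label{eq:new}
\eta\big(L_T-L_T(i^T)\big)\leq n\log\frac{M_T}n+k_1(\log n+H)+O(K\log D),
\end{equation}
where $D=2+\frac nK\log\frac{M_T}n+\log n+H_0$. Note that $D\leq2+\log(M_TT)$, so the remainder is at most doubly logarithmic per segment. Here are three instances of~\eqref{eq:new}.

\medskip\noindent\textbf{(a) Arbitrary data.}
We always have $H\leq\log\frac TK$ and $n\log\frac{M_T}n+k_1\log n\leq K\log M_T$. Up to the remainder, \eqref{eq:new} is thus below both bounds in~\eqref{eq:old}, and at most the counting bound $n\log\frac{M_T}n+k\log n+k\log\frac Tk$. This is the fallback guarantee, and it needs no bound on the losses. The interest of~\eqref{eq:new} is that it can be far below the counting bound, as in the next two cases.

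\medskip\noindent\textbf{(b) Small losses.}
If the losses lie in $[0,1]$, we can take $B=\eta$, and $G\leq\eta L_T(i^T)$. Hence
\begin{equation}\label{eq:small}
\eta\big(L_T-L_T(i^T)\big)\leq n\log\frac{M_T}n+k_1\Big[\log n+\log\Big(1+\frac{\eta L_T(i^T)}K\Big)+\eta\Big]+O(K\log D),
\end{equation}
with $D\leq2+\eta+\log M_T+\log(1+\eta L_T(i^T)/K)$. The horizon has disappeared, including from the remainder. One may even replace $L_T(i^T)$ on the right by its excess over $\sum_t\min_{e\in E,\,e\leq M_t}\ell_{e,t}$.

\medskip\noindent\textbf{(c) Noisy data.}
Take the square loss on $[0,1]$, and suppose that $y_t$ equals $x_{i_t,t}$ plus a $\sigma$-sub-Gaussian noise. The loss of the comparison sequence is now typically linear in $T$, so \eqref{eq:small} does not lower the coefficient of $\log T$. Choosing $h$ of order $\sigma^2\log T$ in~\eqref{eq:H} does. For fixed $k$ and a bounded number of experts, Corollary~\ref{cor:noise} gives
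\begin{equation}\label{eq:noise}
\Ex\big[L_T-L_T(i^T)\big]\leq(2\sigma^2+o(1))\,k\log T\qquad(T\to\infty),
\end{equation}
with no knowledge of $\sigma$. The second bound of~\eqref{eq:old} gives $4k\log T$ whatever $\sigma$ is.

\medskip
Our main result is Theorem~\ref{thm:main}, which is~\eqref{eq:new} for a general prior. Appendix~\ref{ap:lower} shows that, for the logarithmic loss, the four leading costs $n\log\frac{M_T}n$, $k\log n$, $kh$ and $k\log\frac{N(h)}K$ must be paid simultaneously, each with coefficient one. It also shows that the constant in~\eqref{eq:noise} is optimal.

\section{Preliminary: aggregation with abstentions}
\label{sec:prelim}

Each expert receives a weight $\pi_i>0$ when it enters; these weights need not be summable, and we write $\Pi_M=\sum_{i\leq M}\pi_i$. At the start of round $t$, expert $i$ holds a total weight $W_{i,t}$, with $W_{i,\tau_i}=\pi_i$. A part $A_{i,t}\in(0,W_{i,t}]$ is \emph{awake}, and the rest abstains. Writing $r_{i,t}=\eta(\ell_t-\ell_{i,t})$, the forecast and the update are
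\begin{equation}\label{eq:predict}
x_t=\frac{\sum_{i\leq M_t}A_{i,t}\,x_{i,t}}{\sum_{i\leq M_t}A_{i,t}},
\qquad
W_{i,t+1}=W_{i,t}+A_{i,t}\,(e^{r_{i,t}}-1).
\end{equation}
The following is a form of the argument of \citet{kool} and \citet{mm17}.

\begin{proposition}\label{prop:cons}
However the awake weights are chosen, every set $E\subset\{1,\dots,M_T\}$ of size $n$ satisfies
\begin{equation}\label{eq:P}
\sum_{e\in E}\log\frac{W_{e,T+1}}{\pi_e}\leq P:=\sum_{e\in E}\log\frac{\Pi_{M_T}}{n\,\pi_e}.
\end{equation}
Moreover, $P\geq0$ and $\ell_t\leq\max_{i\leq M_t}\ell_{i,t}$.
\end{proposition}

\begin{proof}
Assumption~\ref{ass} gives $\sum_iA_{i,t}e^{r_{i,t}}\leq\sum_iA_{i,t}$. In particular $r_{i,t}\leq0$ for some $i$, which is the last claim. It also follows that the total weight increases only through entries, so $\sum_{e\in E}W_{e,T+1}\leq\Pi_{M_T}$. Concavity of the logarithm yields $\sum_e\log W_{e,T+1}\leq n\log(\Pi_{M_T}/n)$, which is~\eqref{eq:P}. The same inequality applied to the $\pi_e$ gives $P\geq0$.
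\end{proof}

From now on we fix $T$ and an admissible sequence $i^T$ with pool $E$, and set
\[
z_t=\eta(\ell_t-\ell_{i_t,t}),\qquad R=z(\ii1T)=\eta\big(L_T-L_T(i^T)\big).
\]
Then $z_t\leq B$ and $r_{e,t}=z_t+d_{e,t}$. In particular, $r_{e,t}=z_t$ on the segments of $e$.

\section{Putting experts to sleep: the ``ticking trick''}
\label{sec:tick}

By Proposition~\ref{prop:cons}, it suffices to make the weight of each $e\in E$ grow on its segments, without losing much elsewhere. The learner observes $r_e=z+d_e$ but not $d_e$, so the oscillations of $z$ create false signals for all members of the pool at once. We control them by rebalancing the weight of an expert each time its cumulative $r_e$ has moved by one unit. Oscillations of $z$ then increase the weight of the pool, which Proposition~\ref{prop:cons} keeps bounded.

\subsection{Measuring oscillations}

For a real sequence $u$ and an interval $J$, the upward truncated variation is
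\[
\Gamma(u;J)=\max\sum_{p}\big(u(J_p)-2\big),
\]
where the maximum is over all families $(J_p)$ of disjoint nonempty subintervals of $J$. The empty family is allowed, so $\Gamma\geq0$ and $\Gamma(u;\emptyset)=0$. We write $\Gamma^*=\Gamma(z;\ii1T)$.

\begin{lemma}\label{lem:gamma}
The following properties hold.
\begin{enumerate}
\item[(i)] $u(J)\leq\Gamma(u;J)+2$, and $\sum_p\Gamma(u;J_p)\leq\Gamma(u;J)$ for disjoint subintervals $J_p$ of $J$.
\item[(ii)] If $J$ is partitioned into intervals $J_1,\dots,J_m$, then $\Gamma(u;J)\leq\sum_p\Gamma(u;J_p)+2(m-1)$.
\item[(iii)] $\Gamma(u+u';J)\leq\Gamma(u;J)+\sum_{t\in J}(u'_t)^+$.
\item[(iv)] If $t$ is the last round of $J$, then $\Gamma(u;J)\leq\Gamma(u;J\setminus\{t\})+u_t^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the family $\{J\}$, and then the union of optimal families for the $J_p$. For (ii), cut an optimal family at the $m-1$ boundaries; each cut creates at most one more interval. Property (iii) holds family by family. For (iv), delete $t$ from the interval containing it, if any, and drop this interval if it becomes empty.
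\end{proof}

\subsection{Accounts: generic result}

\paragraph{Ticks.}
Each expert $i$ keeps a running sum, starting from $\zeta_{i,\tau_i-1}=0$. If $|\zeta_{i,t-1}+r_{i,t}|\geq1$, round $t$ is a \emph{tick} of $i$ and $\zeta_{i,t}=0$. Otherwise $\zeta_{i,t}=\zeta_{i,t-1}+r_{i,t}$. Thus $|\zeta_{i,t}|<1$ at all times.

\paragraph{Alarms.}
Let $\lambda\geq1$ be an integer. An \emph{alarm rule} consists of \emph{levels} $\nu_1,\nu_2,\ldots\in\{0,\dots,\lambda\}$ and a test. The \emph{window} of expert $i$ at round $t\geq\tau_i$ is the interval ending at $t$ that begins just after its previous alarm, or at $\tau_i$ if there was none. If $j-1$ alarms were raised before round $t$, the test uses $\nu_j$ and the values of $r_i$ on the window to decide whether the $j$-th alarm, of level $\nu_j$, is raised at round $t$. We let $S_i=\sum_j2^{\nu_j}$, where the sum is over the alarms of $i$ raised up to round $T$.

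\paragraph{Accounts.}
An \emph{account} of expert $i$ is specified by $\lambda$, an alarm rule and a number $\eps\in(0,\frac12]$. It holds an \emph{awake} weight, a \emph{reserve} and an \emph{asleep} weight; the last two abstain. To \emph{invest} an amount $v$ is to add $(1-\eps)v$ to the awake weight and $\eps v$ to the reserve. The account is opened just before round $\tau_i$, with half of its initial weight asleep and half invested. After each round $t\geq\tau_i$, three operations are performed in order.
\begin{enumerate}
\item[(U1)] Multiply the awake weight by $e^{r_{i,t}}$.
\item[(U2)] If $t$ is a tick, empty the awake weight and the reserve, and call their sum $V$. Add $\frac\eps{16}V$ to the asleep weight and invest $(1-\frac\eps{16})V$.
\item[(U3)] If an alarm of level $\nu$ is raised at round $t$, withdraw the fraction $\beta=2^{\nu-\lambda-1}$ of the asleep weight and invest it.
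\end{enumerate}
Only (U1) changes the total weight, in agreement with~\eqref{eq:predict}.

\medskip
We split each segment $I=\ii st$, with expert $e$, into a \emph{waiting part} $I^0$ and an \emph{active part} $I^1$, and attach a price $b(I)\geq0$ to it. If $I$ is fresh, then $I^1=I$ and $b(I)=0$. Otherwise, consider the first alarm of $e$ that has not been raised before round $s-1$. Call its level $\nu(I)$, and put $b(I)=(\lambda-\nu(I))\log2$. If this alarm is raised at a round $u-1\leq t-1$, then $I^1=\ii ut$; if not, $I^1=\emptyset$. In all cases $I^0=I\setminus I^1$.

\begin{proposition}\label{prop:account}
Let $\omega_e$ be the total weight after round $T$ of an account of $e\in E$ with initial weight $1$. Then
\[
\log\omega_e\geq-\log2-2^{-\lambda}S_e+\sum_{I}\Big[(1-\eps)\,z(I^1)+\frac\eps{10}\,\Gamma(z;I^1)-b(I)-\log\frac1\eps-5\Big],
\]
where the sum is over the segments of $e$.
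\end{proposition}

The proof is in Appendix~\ref{ap:account}. Going back to sleep costs only $\log\frac1\eps+O(1)$, however long the segment is, and the oscillations of $z$ appear with a favorable sign.

\section{Waking experts up: the ``ruler trick''}
\label{sec:ruler}

A good alarm rule keeps both $S_e$ and the regret on the waiting parts small. We shall use the following consequence of the definitions.
\begin{itemize}
\item[$(\star)$] If $I^0=\ii s{t'}$ with $t'>s$, then the window of $e$ at round $t'-1$ contains $\ii s{t'-1}$, the pending alarm has level $\nu(I)$, and it is not raised at that round.
\end{itemize}

\subsection{Two simple rules}

The \emph{calendar rule} raises an alarm of level $0$ at every round. Its waiting parts are empty, and $S_e\leq T$.

The \emph{gain rule} raises an alarm of level $0$ as soon as the window $J$ satisfies $\Gamma(r_i;J)\geq1$. This test takes constant time per round. Indeed, start each window with $g=0$ and $g'=-\infty$, and at each round set $g'\leftarrow\max(g',g-2)+r_{i,t}$ and then $g\leftarrow\max(g,g')$. By induction, $g'$ is the best value of a family covering the last round, and $g=\Gamma(r_i;J)$.

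\begin{lemma}\label{lem:gain}
Under the gain rule, every segment satisfies $\Gamma(z;I^0)\leq1+B$ and $z(I^0)\leq3+B$. Moreover, $S_e\leq\Gamma^*+G_e$ for every $e\in E$.
\end{lemma}

\begin{proof}
Suppose that $I^0=\ii s{t'}$ is not empty. By $(\star)$ and Lemma~\ref{lem:gamma}(i), $\Gamma(z;\ii s{t'-1})<1$; this is trivial if $t'=s$. The first two claims follow from (iv) and (i). The windows at which alarms are raised are disjoint, so (i) and (iii) give $S_e\leq\Gamma(z+d_e;\ii{\tau_e}T)\leq\Gamma^*+G_e$.
\end{proof}

\subsection{Testing all heights with one counter}

If the best height $h$ were known, we would wait for a gain of about $h$ and then invest an amount proportional to $e^h$. As it is not, we try the heights in turn, using level $\nu$ with a frequency of about $2^{-\nu}$. A level that is rarely reached then holds back all the others.

Let $v_2(j)$ be the exponent of $2$ in $j$, so that $(v_2(j))_{j\geq1}=(0,1,0,2,0,1,0,3,\dots)$ is the ruler sequence. The \emph{ruler rule} has levels $\nu_j=\min(v_2(j),\lambda)$. It raises the $j$-th alarm at round $t$ if the window contains a nonempty interval $J$ ending at $t$ with $r_i(J)\geq\nu_j\log2$. The largest such sum is computed by the recursion $g\leftarrow g^++r_{i,t}$, started from $g=0$ in each window.

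\begin{lemma}\label{lem:ruler}
Under the ruler rule, every segment that is not fresh satisfies $z(I^0)\leq\nu(I)\log2+B$. Moreover, if $h\geq0$ and $m=\lceil(h+3)/\log2\rceil\leq\lambda$, then for every $e\in E$,
\[
S_e\leq\Big(1+\frac\lambda2\Big)\,2^m\,\big(N_e(h)+\Gamma^*+1\big).
\]
\end{lemma}

\begin{proof}
By $(\star)$, the sum of $z$ over $I^0$ without its last round is at most $\nu(I)\log2$. The last round adds at most $B$.

Suppose that $e$ raises $j_0$ alarms up to round $T$. Among them, $\lfloor j_0/2^m\rfloor$ have level at least $m$. They provide as many disjoint intervals $J$ with $z(J)+d_e(J)\geq h+3$. At most $N_e(h)$ of these have $d_e(J)\geq h$. The others have $z(J)-2\geq1$, so there are at most $\Gamma^*$ of them. Hence $j_0\leq2^m(N_e(h)+\Gamma^*+1)$. Finally,
\[
S_e=j_0+\sum_{\nu=1}^\lambda2^{\nu-1}\Big\lfloor\frac{j_0}{2^\nu}\Big\rfloor\leq\Big(1+\frac\lambda2\Big)j_0 .\qedhere
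\]
\end{proof}

\section{Combining accounts in a growing ensemble}
\label{sec:combine}

\subsection{The algorithm \alg}

Each expert divides its prior weight among accounts with all three rules and various parameters. We take $\eps=2^{-a}$ with $a\in\{1,2,4,8,\dots\}$, and $\lambda$ in the grid $\Lambda=\{\lambda_1,\lambda_2,\dots\}$ defined by
\[
\lambda_1=1,\qquad\lambda_{j+1}=\lambda_j+\lceil\log_2(\lambda_j+1)\rceil .
\]
For each rule, the account with parameters $(\lambda_j,a)$ receives the share $q=1/(6aj(j+1))$. These shares sum to $1$. For $x\geq0$, the least element $\lceil x\rceil_\Lambda$ of $\Lambda$ that is at least $x$ satisfies
\begin{equation}\label{eq:round}
\lceil x\rceil_\Lambda\leq x+\log_2(x+1)+1 .
\end{equation}

To handle infinitely many accounts in finite time, we truncate their parameters at $\kappa_t=\lceil3\log_2(t+2)\rceil$. Namely, between rounds $t$ and $t+1$ (for $t\geq0$), all openings and updates use
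\begin{equation}\label{eq:trunc}
\eps=2^{-\min(a,\kappa_t)},\qquad\beta=2^{\nu-\min(\lambda,\kappa_t)-1}.
\end{equation}
An alarm raised at round $t$ has $2^\nu\leq t$, so we still have $\beta\leq\frac12$.

\begin{algorithm}[ht]
\caption{\alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} the constant $\eta$; weights $\pi_i>0$, which may be chosen at entry time.
\FOR{$t=1,2,\dots$}
\STATE For each entering expert $i$, each rule and each $(\lambda,a)$, open an account of weight $q\pi_i$.
\STATE For $i\leq M_t$, let $A_{i,t}$ be the sum of the awake weights of the accounts of $i$.
\STATE Receive the forecasts of the experts, and predict $x_t$ as in~\eqref{eq:predict}.
\STATE Observe $y_t$. For $i\leq M_t$, compute $r_{i,t}$ and determine the ticks and alarms.
\STATE Apply (U1)--(U3) to every account, with the truncated values~\eqref{eq:trunc}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

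\begin{proposition}\label{prop:master}
For each of the three rules, each $\lambda\in\Lambda$ and each $a\in\{1,2,4,\dots\}$, algorithm \alg\ satisfies, with $\eps=2^{-a}$,
\begin{equation}\label{eq:master}
\sum_I\Big[(1-\eps)z(I^1)+\frac\eps{10}\Gamma(z;I^1)\Big]
\leq P+2^{-\lambda}\sum_{e\in E}S_e+\sum_Ib(I)+K\big(2a+2\log(\lambda+1)+8\big),
\end{equation}
where $I$ ranges over all the segments. Round $t$ can be implemented with $O(M_t\log(t+1))$ arithmetic operations and stored numbers.
\end{proposition}

This follows from Propositions~\ref{prop:cons} and~\ref{prop:account}, once the truncation is accounted for; see Appendix~\ref{ap:master}.

\subsection{Regret in terms of streaks}

\begin{theorem}\label{thm:main}
There is a numerical constant $c$ such that, under Assumption~\ref{ass}, algorithm \alg\ satisfies the following. For every $T\geq1$ and every admissible sequence $i^T$ with $K$ segments, $k_1$ shifts to incumbent experts and a pool $E$ of size $n$,
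\[
L_T-L_T(i^T)\leq\frac1\eta\sum_{e\in E}\log\frac{\Pi_{M_T}}{n\,\pi_e}+\frac{k_1}\eta\,(\log n+H)+\frac c\eta\,K\log D .
\]
Here $D=2+P/K+\log n+H_0$, and $H$, $H_0$, $P$ are defined in \eqref{eq:H}, \eqref{eq:H0} and~\eqref{eq:P}. The time and space complexity of round $t$ is $O(M_t\log(t+1))$.
\end{theorem}

\begin{proof}
We may assume $R>0$. We apply~\eqref{eq:master} twice: first with $\eps=\frac12$ to bound $\Gamma^*$, and then with a small $\eps$ to obtain the exact leading terms. Recall that $D\geq2$. In each application, $a=O(\log D)$ and $\lambda=\lceil x\rceil_\Lambda$ for some $x=O(D)$. By~\eqref{eq:round}, we then have $\lambda\leq x+O(\log D)$, and the last term of~\eqref{eq:master} is $O(K\log D)$.

\medskip\noindent\emph{Step 1: the calendar rule.}
Suppose that $\log\frac TK\leq H_0+1$, and take $\lambda=\lceil\log_2(nT/K)\rceil_\Lambda$. Then $2^{-\lambda}\sum_eS_e\leq K$ and $\sum_Ib(I)=k_1\lambda\log2$. Since $I^1=I$, Lemma~\ref{lem:gamma}(ii) gives $\sum_I\Gamma(z;I^1)\geq\Gamma^*-2K$. Thus, for $a=O(\log D)$,
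\begin{equation}\label{eq:cal}
(1-\eps)R+\frac\eps{10}\Gamma^*\leq P+k_1\Big(\log n+\log\frac TK\Big)+O(K\log D).
\end{equation}

\medskip\noindent\emph{Step 2: the regret oscillates little.}
We claim that
\begin{equation}\label{eq:osc}
\Gamma^*=O(KD).
\end{equation}
If $H_0=\log\frac TK$, this follows from~\eqref{eq:cal} with $a=1$. Otherwise $H_0=B+\log(1+G/K)$. We then use the gain rule, with $a=1$ and $\lambda=\lceil\log_2(40n(1+G/K))\rceil_\Lambda$. The waiting and active parts partition $\ii1T$ into at most $2K$ intervals, so Lemmas~\ref{lem:gain} and~\ref{lem:gamma}(ii) give
\[
\sum_Iz(I^1)\geq R-K(3+B),\qquad
\sum_I\Gamma(z;I^1)\geq\Gamma^*-K(5+B),
\]
and
\[
2^{-\lambda}\sum_{e\in E}S_e\leq\frac{\Gamma^*+G}{40(1+G/K)}\leq\frac{\Gamma^*}{40}+K .
\]
As $B$, $\lambda$ and $P/K$ are all $O(D)$, inequality~\eqref{eq:master} becomes
\[
\frac R2+\frac{\Gamma^*}{20}\leq\frac{\Gamma^*}{40}+O(KD).
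\]
Since $R>0$ and $\Gamma^*$ is finite, this proves~\eqref{eq:osc}.

\medskip\noindent\emph{Step 3: the leading terms.}
Let $a$ be the least power of two with $2^a\geq D$. Then $a\leq2\log_2D$ and $\eps\leq1/D$. We claim that
\begin{equation}\label{eq:almost}
(1-\eps)R\leq P+k_1(\log n+H)+O(K\log D).
\end{equation}
If $H=\log\frac TK$, then Step~1 applies because $H\leq H_0+1$, and \eqref{eq:cal} gives the claim. Otherwise, choose $h\geq0$ such that $B+h+\log(1+N(h)/K)\leq H+1$. Set
\[
m=\Big\lceil\frac{h+3}{\log2}\Big\rceil,\qquad
x=m+\log_2\Big[n\Big(1+\frac{N(h)+\Gamma^*}K\Big)\Big],\qquad
\lambda=\big\lceil x+\log_2(x+2)\big\rceil_\Lambda .
\]
By~\eqref{eq:osc},
\[
x\log2\leq h+4+\log n+\log\Big(1+\frac{N(h)}K\Big)+\log\Big(1+\frac{\Gamma^*}K\Big)\leq\log n+H-B+O(\log D).
\]
In particular $x=O(D)$, and therefore
\begin{equation}\label{eq:lambda}
\lambda\log2+B\leq\log n+H+O(\log D).
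\end{equation}
The function $y\mapsto(1+y/2)2^{-y}$ decreases on $[0,\infty)$, and is at most $2^{-x}$ at $y=x+\log_2(x+2)$. Since $\lambda\geq m$, Lemma~\ref{lem:ruler} shows that the ruler rule satisfies
\[
2^{-\lambda}\sum_{e\in E}S_e\leq2^{m-x}\,n\,\big(N(h)+\Gamma^*+1\big)\leq K .
\]
The same lemma gives $(1-\eps)z(I^0)+b(I)\leq\lambda\log2+B$ for each of the $k_1$ segments that are not fresh; for fresh segments the left-hand side is zero. Adding $\sum_I(1-\eps)z(I^0)$ to both sides of~\eqref{eq:master}, we get
\[
(1-\eps)R\leq P+k_1(\lambda\log2+B)+O(K\log D).
\]
Together with~\eqref{eq:lambda}, this is~\eqref{eq:almost}.

Finally, the right-hand side of~\eqref{eq:almost} is $O(KD)$, and $1/(1-\eps)\leq1+2/D$. Dividing by $1-\eps$ therefore adds only $O(K)$. The complexity is given by Proposition~\ref{prop:master}.
\end{proof}

Taking $\pi_i=1$ gives~\eqref{eq:new}, and hence~\eqref{eq:small}.

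\begin{rem}
Assumption~\ref{ass} was used only through the inequality $\sum_iA_{i,t}e^{r_{i,t}}\leq\sum_iA_{i,t}$. The theorem thus extends to $\eta$-mixable losses \citep{vovk}, with a substitution function in place of the average in~\eqref{eq:predict}.
\end{rem}

\begin{rem}
We have not optimized $c$, and the remainder may outweigh the gain on short games. Running exponential weights on \alg\ and the two algorithms behind~\eqref{eq:old} preserves all three guarantees, at an additional regret of $\frac1\eta\log3$.
\end{rem}

\subsection{Adaptation to the noise}

Suppose now that the losses are random and adapted to a filtration $(\mathscr F_t)$, while the arrivals, the prior, the sequence $i^T$ and the bound $B$ are deterministic. We assume the central condition of \citet{central}, but only within the pool: for some $\theta>0$, all $e\in E$ and all $t\in\ii{\tau_e}T$,
\begin{equation}\label{eq:central}
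\Ex\big[e^{\theta(\ell_{i_t,t}-\ell_{e,t})}\,\big|\,\mathscr F_{t-1}\big]\leq1 .
\end{equation}
The exponent $\theta$ is unknown, and may be much larger than $\eta$. It turns out to replace $\eta$ in the cost of locating the shifts.

\begin{corollary}\label{cor:noise}
Under~\eqref{eq:central}, algorithm \alg\ satisfies
\[
\Ex\big[L_T-L_T(i^T)\big]\leq\frac{k_1}\theta\log\frac TK+\frac1\eta\Big[P+k_1(\log n+B+1)+cK\log\Big(2+\frac PK+\log\frac{nT}K\Big)\Big].
\]
\end{corollary}

\begin{proof}
Take $h=\frac\eta\theta\log\frac TK$. For $e\in E$ and $s\geq\tau_e$, the process $t\mapsto\exp\big(\frac\theta\eta d_e(\ii st)\big)$ is a nonnegative supermartingale, equal to $1$ at $t=s-1$. By Ville's maximal inequality, a streak of height $h$ of $e$ begins at $s$ with probability at most $K/T$. Disjoint streaks begin at different rounds, so $\Ex N(h)\leq K$. Jensen's inequality then gives $\Ex H\leq B+h+\log2$. It remains to apply Theorem~\ref{thm:main} with $H_0\leq\log\frac TK$.
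\end{proof}

To obtain~\eqref{eq:noise}, consider the square loss on $[0,1]$, for which we can take $\eta=B=\frac12$. Suppose that the forecasts of round $t$ are $\mathscr F_{t-1}$-measurable, and that $\xi_t=y_t-x_{i_t,t}$ is $\sigma$-sub-Gaussian, meaning that $\Ex[e^{s\xi_t}\mid\mathscr F_{t-1}]\leq e^{s^2\sigma^2/2}$ for all real $s$. With $\delta=x_{e,t}-x_{i_t,t}$, we have $\ell_{i_t,t}-\ell_{e,t}=2\delta\xi_t-\delta^2$. The left-hand side of~\eqref{eq:central} is thus at most $\exp(2\theta^2\sigma^2\delta^2-\theta\delta^2)$, which equals $1$ for $\theta=1/(2\sigma^2)$.

\bigskip
\noindent\textbf{\large Conclusion.\ }
When tracking a small pool in a growing set of experts, the cost of locating a shift is governed by the number and the height of the streaks inside the pool. The horizon is only an upper bound for this cost. A single anytime algorithm attains the resulting bound with optimal leading constants, and thereby adapts to small losses and to low noise.

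Three questions remain. Our running time exceeds that of \citet{mm17} by a factor $\log t$, which we do not know how to remove. The term $B$ depends on all the experts, and one would like it to depend on the pool only. Lastly, our lower bounds do not determine the order of the remainder $K\log D$.

\appendix

\section{Proof of Proposition~\ref{prop:account}}
\label{ap:account}

We first quantify the gain from rebalancing.

\begin{lemma}\label{lem:harvest}
Let $\eps\in(0,\frac12]$ and $\chi(\rho)=\log(\eps+(1-\eps)e^\rho)-(1-\eps)\rho$. Then $\chi(\rho)\geq\frac\eps{10}(|\rho|-1)$ for all real $\rho$. If $|\rho|\geq1$, then moreover
\[
\chi(\rho)+\log\Big(1-\frac\eps{16}\Big)\geq\frac\eps{10}|\rho| .
\]
\end{lemma}

\begin{proof}
We have $\chi(0)=\chi'(0)=0$, and
\[
\chi''(\rho)=\frac{\eps(1-\eps)e^\rho}{(\eps+(1-\eps)e^\rho)^2}\geq\frac\eps2\,e^{-|\rho|}.
\]
Hence $\chi\geq0$ and $\chi(\pm1)\geq\frac\eps2\int_0^1(1-s)e^{-s}ds=\frac\eps{2e}\geq\frac\eps6$. By convexity, $\chi(\rho)\geq\frac\eps6|\rho|$ when $|\rho|\geq1$. Together with $\chi\geq0$, this gives the first claim. The second follows from $\log(1-\frac\eps{16})\geq-\frac\eps{15}$ and $\frac16-\frac1{15}=\frac1{10}$.
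\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:account}]
Fix the sequence $r_e$, which determines the ticks and the alarms of $e$, and write $\zeta_t$ for $\zeta_{e,t}$. By the definition of ticks, every interval $\ii j{j'}\subset\ii{\tau_e}T$ satisfies
\begin{equation}\label{eq:ticks}
r_e(\ii j{j'})=\zeta_{j'}-\zeta_{j-1}+\sum_{\text{ticks }v\in\ii j{j'}}(\zeta_{v-1}+r_{e,v}),
\qquad\text{with }\ \zeta_{j'}-\zeta_{j-1}<2 .
\end{equation}
Call a segment of $e$ \emph{useful} if its active part contains a tick. For any other segment of $e$, \eqref{eq:ticks} gives $z(I^1)<2$ and $\Gamma(z;I^1)=0$. Its bracket in the statement is then negative, so it is enough to prove the bound with the sum restricted to useful segments.

The operations (U1)--(U3) are linear, with nonnegative coefficients. Discarding weight along the way can therefore only decrease the final total. We keep only the weight that follows one itinerary: for each useful segment, it is invested just before the first round of $I^1$, remains invested (awake or in reserve) until the last tick of $I^1$, and is put to sleep at this tick; at all other times it is asleep. This itinerary is possible, because each active part begins just after an alarm or at the opening, and the segments are disjoint.

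\medskip\noindent\emph{While asleep.}
The kept weight is multiplied by $\frac12$ if it starts asleep. It is multiplied by $1-\beta\geq e^{-2\beta}=\exp(-2^{\nu-\lambda})$ at each alarm through which it sleeps. The product of these factors is at least $\frac12\exp(-2^{-\lambda}S_e)$.

\medskip\noindent\emph{On a useful segment.}
Let $I^1=\ii ut$ have ticks $v_1<\dots<v_m$. Put $\rho_1=z(\ii u{v_1})$ and $\rho_p=z(\ii{v_{p-1}+1}{v_p})$ for $p\geq2$. Recall that $z=r_e$ on $I$. The term of~\eqref{eq:ticks} for the tick $v_1$ is $\zeta_{u-1}+\rho_1$. For $p\geq2$, the term for $v_p$ is $\rho_p$, so $|\rho_p|\geq1$. Applying~\eqref{eq:ticks} to each interval of a family, we obtain
\begin{equation}\label{eq:blocks}
\Gamma(z;I^1)\leq1+\sum_{p=1}^m|\rho_p|,
\qquad\text{while}\qquad
z(I^1)=\sum_{p=1}^m\rho_p+\zeta_t\leq\sum_{p=1}^m\rho_p+1 .
\end{equation}
The fraction invested just before round $u$ is $\frac12e^{-b(I)}$, whether or not $I$ is fresh. Over the segment, the kept weight is thus multiplied by
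\[
\frac{e^{-b(I)}}2\cdot\Big(1-\frac\eps{16}\Big)^{m-1}\cdot\frac\eps{16}\cdot\prod_{p=1}^m\big(\eps+(1-\eps)e^{\rho_p}\big).
\]
Apply the first part of Lemma~\ref{lem:harvest} to $\rho_1$, and the second part to $\rho_2,\dots,\rho_m$. The logarithm of this factor is then at least
\[
-b(I)-\log\frac{32}\eps+(1-\eps)\sum_{p=1}^m\rho_p+\frac\eps{10}\Big(\sum_{p=1}^m|\rho_p|-1\Big).
\]
By~\eqref{eq:blocks}, this is at least
\[
(1-\eps)z(I^1)+\frac\eps{10}\Gamma(z;I^1)-b(I)-\log\frac1\eps-\Big(\log32+1+\frac\eps5\Big),
\]
and the last parenthesis is less than $5$. Multiplying all the factors completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:master}}
\label{ap:master}

\paragraph{Regret.}
Fix a rule and parameters $(\lambda,a)$, with share $q$. For $e\in E$, compare the corresponding account of the algorithm with an untruncated account driven by the same sequence $r_e$. The two have the same ticks and alarms.

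Between rounds $t$ and $t+1$, any piece of weight undergoes at most four splits, each in proportions $(p,1-p)$ with $p\in\{\eps/16,\eps,\beta\}$. Truncation replaces $p$ by $\max(p,p')$ for some $p'\leq\frac12(t+2)^{-2}$, because $2^{-\kappa_t}\leq(t+2)^{-3}$ and $2^\nu\leq t$. Since $1-\max(p,p')\geq(1-p)(1-p')$, both proportions remain at least $1-p'$ times their untruncated values. Over the whole game, the weights are therefore at least those of the untruncated account multiplied by
\[
\prod_{t\geq0}\Big(1-\frac1{2(t+2)^2}\Big)^4\geq\prod_{t\geq0}\Big(1-\frac1{(t+2)^2}\Big)^2=\frac14 .
\]
Consequently $W_{e,T+1}\geq\frac14q\pi_e\omega_e$, and Proposition~\ref{prop:cons} gives $\sum_e\log\omega_e\leq P+n\log\frac4q$. Now sum Proposition~\ref{prop:account} over $e\in E$. This yields~\eqref{eq:master} with last term $n\log\frac8q+K(a\log2+5)$. As $j\leq\lambda_j$, we have $1/q\leq6a(\lambda+1)^2$. Using $n\leq K$ and $\log a\leq a-1$, this term is at most $K(2a+2\log(\lambda+1)+8)$.

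\paragraph{Complexity.}
Consider two accounts of the same expert, with the same rule and the same values of $\min(\lambda,\kappa_t)$ and $\min(a,\kappa_t)$. Up to round $t$, only alarms of index $j\leq t$ are tested, and these satisfy $v_2(j)\leq\kappa_t$. Since $(\kappa_t)$ is nondecreasing, the two accounts have had the same alarms and the same updates so far. Their weights are thus proportional to their shares, and we store each such class of accounts as a single one.

When $\kappa_t$ increases, classes are split in proportion to their total shares. These are explicit, since $\sum_{j\geq j_0}\frac1{j(j+1)}=\frac1{j_0}$ and $\sum_{a\geq a_0}\frac1{2a}=\frac1{a_0}$. The gaps of $\Lambda$ above $\sqrt{\kappa_t}$ are at least $\frac12\log_2\kappa_t$, so $\min(\lambda,\kappa_t)$ takes $O(\kappa_t/\log\kappa_t)$ values. Also, $\min(a,\kappa_t)$ takes $O(\log\kappa_t)$ values. Each expert therefore has $O(\kappa_t)$ classes. Each class stores three weights, a counter and at most two test statistics. These are updated in constant time, counting operations on real numbers and on the counter at unit cost.
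\hfill$\square$

\section{Lower bounds and optimality}
\label{ap:lower}

Both lower bounds use a fixed set of experts, so that $k_1=k$. They apply to every deterministic learner, whatever its running time, even if it knows the parameters of the class.

\paragraph{Streaks.}
Fix integers $M\geq2n$, $K=k+1\geq n\geq2$, $m\geq1$ and $m'\geq0$, and set
\[
C=n\log\frac Mn+k\big(\log n+(m+m')\log2\big).
\]
Consider the logarithmic loss on $\{0,1\}$, with $\eta=1$. Let $\mathscr C$ be the class of games of any length with $M$ experts, together with a comparison sequence having $k$ shifts and a pool of size $n$, such that $B=\log(6C/K)$ is a valid bound and
\begin{equation}\label{eq:class}
N(m\log2)\leq8k\,2^{m'},\qquad G\leq4k\,2^{m+m'}.
\end{equation}
On this class, with a uniform prior, $H\leq B+(m+m')\log2+\log9$ and $D=O(1+C/K)$. Theorem~\ref{thm:main} therefore bounds the regret by $C+O(K\log(2+C/K))$. By the next result, this is optimal within a factor $1+o(1)$ whenever $C/K\to\infty$.

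\begin{proposition}\label{prop:lower1}
Every learner has regret at least $C-3K$ on some element of $\mathscr C$.
\end{proposition}

\begin{proof}
Put $g=\lfloor\log_2(M/2)\rfloor$, $g'=\lfloor\log_2(n-1)\rfloor$ and $F=ng+(K-n)g'+k(m+m')$. Since $M/4\leq2^g\leq M$ and $n/2\leq2^{g'}\leq n$,
\begin{equation}\label{eq:F}
C-2K\log2\leq F\log2\leq C+\log n\leq2C .
\end{equation}
Also $F\geq K$. Hence $\delta=K/(2F)$ satisfies $K/(6C)\leq\delta\leq\frac12$. We build a random game from two kinds of stages. In a \emph{free} round, the outcome is an independent fair coin.

A \emph{selection} among a list of $2^j$ experts lasts $j$ free rounds. The listed experts are labeled by the binary strings of length $j$. In the $p$-th round, each gives probability $1-\delta$ to the $p$-th bit of its label, and the unlisted experts predict $\frac12$. The expert whose label matches the outcomes is selected.

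A \emph{waiting stage} is a series of \emph{trials}. During the free rounds of a trial, the last selected expert predicts $\frac12$, and all the others give probability $1-\delta$ to the outcome $1$. After $m+m'$ ones, the trial succeeds and the stage ends. At the first zero, the trial fails. A trial that fails after $U$ ones is completed by $U$ rounds with outcome $0$, to which the last selected expert gives probability $1$ and all the others give probability $\frac12$.

The game consists of a selection, followed by $k$ pairs made of a waiting stage and a selection. Each of the first $n$ selections lists $2^g$ experts that were never selected before. Each later one lists $2^{g'}$ previously selected experts, other than the last selected one. The lists are fixed functions of the past. The comparison sequence starts with the first selected expert. At the first round of each successful trial, it shifts to the expert that will be selected next. It thus has $k$ shifts and a pool of size $n$. All the losses of the experts lie in $[0,\log\frac1\delta]$, so the value of $B$ is valid.

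\medskip\noindent\emph{Streaks are few.}
An advantage $d_{e,t}$ can be positive only at a one of a failed trial, where it is at most $\log2$. Owing to the completing rounds, $d_e$ has a nonpositive sum on every final piece of a completed failed trial. A streak of height $m\log2$ must therefore end in a failed trial and contain at least $m$ of its ones. Denoting by $U$ the number of ones in a trial, we get
\[
N(m\log2)\leq\sum_{\text{trials}}\lfloor U/m\rfloor,\qquad G\leq\sum_{\text{trials}}U .
\]
The event $U\geq j$ has probability at most $2^{-j}$, so $\Ex U\leq1$ and $\Ex\lfloor U/m\rfloor\leq2^{1-m}$. The expected number of trials is $k2^{m+m'}$. By Wald's identity and Markov's inequality, each condition in~\eqref{eq:class} fails with probability at most $\frac14$. So the game belongs to $\mathscr C$ with probability at least $\frac12$.

\medskip\noindent\emph{The regret is large.}
The game ends almost surely. Let $Q(y)$ be the probability of a complete sequence of outcomes $y$. These sequences form a prefix-free set, so the likelihoods $e^{-L_T}$ that the learner assigns to them sum to at most $1$. Hence some $y$ whose game belongs to $\mathscr C$ has $e^{-L_T}\leq2Q(y)$. On the other hand, the comparison sequence gives probability $1-\delta$ to each of the $F$ outcomes of the selections and successful trials, and it agrees with $Q$ at all other rounds. Thus $e^{-L_T(i^T)}=(2(1-\delta))^FQ(y)$. Using $\log(1-\delta)\geq-2\delta$, then~\eqref{eq:F} and $K\geq2$, we conclude that
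\[
L_T-L_T(i^T)\geq F\log2-K-\log2\geq C-3K .\qedhere
\]
\end{proof}

\paragraph{Noisy data.}
The constant in~\eqref{eq:noise} is matched by a change of measure, of the kind that is standard in change-point detection.

\begin{proposition}\label{prop:lower2}
Fix $k\geq1$ and $\sigma\in(0,\frac12]$, and consider the square loss on $[0,1]$ with two experts. As $T\to\infty$, every learner has expected regret at least $(2\sigma^2-o(1))\,k\log T$ in some game where $i^T$ is deterministic with $k$ shifts and the variables $y_t-x_{i_t,t}$ are independent and $\sigma$-sub-Gaussian.
\end{proposition}

\begin{proof}
Fix $\gamma,\delta\in(0,1)$. The two experts always predict $\frac12-\sigma\delta$ and $\frac12+\sigma\delta$, at distance $\Delta=2\sigma\delta$. The outcomes are independent, take the values $\frac12\pm\sigma$, and have mean $x_{i_t,t}$. The noise is $\sigma$-sub-Gaussian by Hoeffding's lemma, and the expected regret is $\sum_t\Ex(x_t-x_{i_t,t})^2$. The Kullback--Leibler divergence between the two laws of an outcome is, in either order, $\mathrm{kl}=\delta\log\frac{1+\delta}{1-\delta}$.

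Let $w=\lfloor(1-\gamma)\log T/\mathrm{kl}\rfloor$ and $J=\lfloor(T-1)/(kw)\rfloor-1$. Starting from round $2$, form $k$ consecutive phases, each made of $J+1$ blocks of $w$ rounds. We place one shift in each phase, at the start of a block. The expected regret during a phase does not depend on the later shifts, so we may treat the phases in order.

Given the earlier shifts, let $\mu$ be the mean before the next shift, and let $Q_j$ be the law of the outcomes when this shift opens block $j$. If the expected regret of the phase under $Q_{J+1}$ is at least $\Delta^2w$, we choose block $J+1$. Otherwise, there is a block $j\leq J$ such that $V=\sum_{t\in\text{block }j}(x_t-\mu)^2$ has expectation at most $\Delta^2w/J$ under $Q_{J+1}$, and we choose this block. By Markov's inequality, the event $A=\{V\geq\gamma^2\Delta^2w\}$ satisfies $Q_{J+1}(A)\leq1/(\gamma^2J)$.

Let $Z$ be the log-likelihood ratio of $Q_j$ to $Q_{J+1}$ on the outcomes up to the end of block $j$. Under $Q_j$, it is a sum of $w$ independent, identically distributed bounded terms of mean $\mathrm{kl}$. Hence
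\[
Q_j(A)\leq Q_j\big(Z>(1-\gamma/2)\log T\big)+\frac{T^{1-\gamma/2}}{\gamma^2J}=o(1),
\]
uniformly over learners and earlier shifts. Outside $A$, the triangle inequality in $\mathbf R^w$ gives $\sum_{t\in\text{block }j}(x_t-x_{i_t,t})^2\geq(1-\gamma)^2\Delta^2w$.

In both cases, the phase contributes at least $(1-o(1))(1-\gamma)^3\Delta^2\log T/\mathrm{kl}$ to the expected regret. Sum over the $k$ phases. Since $\Delta^2/\mathrm{kl}\to2\sigma^2$ as $\delta\to0$, and $\gamma$ and $\delta$ are arbitrary, the result follows.
\end{proof}

\end{document}
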